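\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sat}{sat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Rates for Training with\\ the Conditional Invariant Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training with the Conditional Spurious Variation (CSV) regularizer leads to a stochastic minimax problem that is nonconvex in the model and linear in the group weights. Yi et al.\ smooth it at a temperature $\rho$ and obtain the rate $\cO(T^{-2/5})$ for the squared gradient of the surrogate. We improve this to $\cO((\rho T)^{-2/3}+(\rho^2T)^{-1})$, which is optimal in $T$ and $\rho$ jointly up to logarithms. We then remove the smoothing. An $\eps$-KKT pair of the original problem can be found with $\tO(\eps^{-3})$ oracle calls, where earlier methods for nonconvex-linear problems use $\cO(\eps^{-5})$. For the stronger Moreau envelope criterion, we improve the known $\cO(\eps^{-5})$ to $\tO(\eps^{-5+6/(D+5)})$ for every fixed number $D$ of independent group differences. This is optimal for two groups. With $\cO(\log(1/\eps))$ groups, we show that no randomized algorithm can improve the exponent $5$.
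\end{abstract}

\section{Introduction}
A classifier that relies on spurious attributes can fail when their correlation with the label changes. Yi et al.\ \cite{yi} bound the resulting error by the CSV, the spread of the loss over the groups within a class, and add an estimate of it to the training objective. The regularizer is a maximum of expectations, so a mini-batch does not give an unbiased subgradient. They replace the maximum by a soft maximum at temperature $\rho$. Their convergence theorem \cite[Theorem 5]{yi} gives an expected squared gradient $\cO(T^{-2/5})$ after $T$ steps, with a constant that grows as $\rho$ decreases.

For fixed $\rho$, variance reduction is already known to give $T^{-2/3}$ \cite{tran,zx}. However, the surrogate approximates the objective only when $\rho$ is small. Once $\rho$ is tied to the accuracy $\eps$, or set to zero, those methods need $\cO(\eps^{-5})$ samples. This cost comes from estimating the \emph{values} of the group losses, which decide the groups that attain the maximum.

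We reduce the cost in three ways. First, on the surrogate, a value error $e$ harms a prox-linear step by only $\cO(e^2/\rho)$ (Theorem~\ref{thm:sur}). Second, on the original problem, a small value error does no harm to the descent if the largest estimates are first clipped to a common level (Theorem~\ref{thm:kkt}). Third, with few groups it is cheaper to try all plausible values than to measure the true one (Theorem~\ref{thm:few}).

Finally, we prove lower bounds for arbitrary randomized algorithms (Theorem~\ref{thm:low}). Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\caption{Oracle calls needed for accuracy $\eps$. The earlier bounds are the best known to us that are stated for nonconvex-linear problems. $\widetilde\Theta$ denotes upper and lower bounds that match up to logarithms.}
\label{tab}
\begin{tabular}{lll}
\toprule
Criterion & Earlier & This paper\\
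\midrule
Gradient of the surrogate & $\cO(\rho^{-2}\eps^{-3})$ \cite{tran} & $\widetilde\Theta(\rho^{-1}\eps^{-3}+\rho^{-2}\eps^{-2})$\\
KKT pair of the original problem & $\cO(\eps^{-5})$ \cite{chen,tran} & $\widetilde\Theta(\eps^{-3})$\\
Moreau envelope, two groups & $\cO(\eps^{-5})$ \cite{zx} & $\widetilde\Theta(\eps^{-4})$\\
Moreau envelope, fixed $D$ & $\cO(\eps^{-5})$ \cite{zx} & $\tO(\eps^{-5+6/(D+5)})$\\
Moreau envelope, many groups & $\cO(\eps^{-5})$ \cite{zx} & $\widetilde\Theta(\eps^{-5})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works and Preliminaries}
\subsection{Related Works}
\paragraph{Compositional Optimization.}
The closest work is that of Zhang and Xiao \cite{zx}. They combine the prox-linear method (see \cite{dp}) with the SARAH/SPIDER estimator \cite{spider,sarah}, and use $\cO(\eps^{-5})$ values and $\cO(\eps^{-3})$ Jacobians for a nonsmooth convex outer function. Tran-Dinh et al.\ \cite{tran} obtain the same counts for KKT points by smoothing. Chen et al.\ \cite{chen} obtain $\cO(\eps^{-5})$ with momentum methods. These papers allow general outer functions and assume only moment bounds. We use the maximum structure and the per-example bounds available in \cite{yi}, and we count values and Jacobians together.

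\paragraph{Minimax Optimization.}
For general nonconvex-strongly concave problems with condition number $\kappa$, variance reduction gives $\cO(\kappa^{3/2}\eps^{-3})$ for the Moreau envelope criterion. For nonconvex-concave problems it gives $\cO(\eps^{-6})$ \cite{spde}. Both bounds are tight for zero-respecting algorithms \cite{song,zwy}. Our surrogate corresponds to $\kappa$ of order $1/\rho$. We can go below these bounds because the coupling is linear and the gradient of every group is observed.

\paragraph{Lower Bounds.}
Our hard instance is a chain in the tradition of \cite{arj,carmon}. Each link is hidden in slightly biased random signs, an idea used for finite sums by Peng et al.\ \cite{peng}. Product gates similar to ours appear in \cite{song}. The additional step here is to place the bias in the values of the group losses, so that it produces a descent direction only through the regularizer. This permits a bias of order $\eps^2$, up to logarithms.

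\subsection{Problem Setup}
Let $\Sigma_m$ be the probability simplex in $\R^m$, let $p\in\Sigma_K$ be the class proportions, and let $\lambda>0$. For $\theta\in\R^d$ and $u=(u_1,\dots,u_K)\in\Sigma_m^K$, the problem is $\min_\theta\max_u\phi(\theta,u)$, where
\[
\phi(\theta,u)=R(\theta)+\lambda\sum_{k=1}^Kp_k\,u_k^\top F^k(\theta).
\]
In a \emph{CSV instance}, $R$ is the average loss, each class has $K_z$ groups, and $F^k$ lists the $m=K_z^2$ pairwise differences of the group losses in class $k$.

Put $F=(F^1,\dots,F^K)$, $G=(R,F)$ and $N=1+Km$. For $v\in\R^N$ and $\rho>0$, let
\[
h_0(v)=v_0+\lambda\sum_kp_k\max_jv_{kj},\qquad
h_\rho(v)=v_0+\lambda\rho\sum_kp_k\log\Big(\frac1m\sum_je^{v_{kj}/\rho}\Big).
\]
Then $\Phi_0=h_0\circ G$ is the original objective, and $\Phi_\rho=h_\rho\circ G$ is the surrogate of \cite{yi}. We write $\|\cdot\|$ for the Euclidean norm. For a matrix, $\|\cdot\|_\infty$ is the largest Euclidean norm of a row, which for a column vector is the usual maximum norm.

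Let $\xi_1,\xi_2,\dots$ be i.i.d.\ samples. An \emph{oracle call} chooses $\theta$ and $t$, and returns $G(\theta;\xi_t)$ and its Jacobian $G'(\theta;\xi_t)$.

\begin{assumption}\label{ass}
We have $\E G(\theta;\xi)=G(\theta)$. For some $L\ge1$, every coordinate of $G(\cdot;\xi)$ is $L$-Lipschitz with $L$-Lipschitz gradient, and $\|G(\theta;\xi)-G(\theta)\|_\infty\le L$. For the value $\rho\ge0$ under consideration, the initial point satisfies $\Phi_\rho(\theta_0)-\inf\Phi_\rho\le\Delta$.
\end{assumption}

In \cite{yi} the loss lies in $[0,M]$ and is $L_0$-Lipschitz and $L_1$-smooth. If $\xi$ consists of one random example from each observed group, Assumption~\ref{ass} follows with $L=\max\{1,2M,2L_0,2L_1\}$ and $\Delta=(1+2\lambda)M$. Throughout,
\[
\Lambda=1+\lambda,\qquad \ell=\Lambda L,\qquad \mu=16\ell,
\]
and $\cO(\cdot)$ hides constants that depend only on $\lambda,L,\Delta$. Each $h_\rho$ is convex and $\Lambda$-Lipschitz for $\|\cdot\|_\infty$, so $\Phi_\rho$ is $\ell$-weakly convex. As in \cite{zx}, convex subproblems that need no oracle calls are solved exactly.

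\begin{definition}
A pair $(\theta,u)$ is \emph{$(\eps,\nu)$-KKT} if $\|\nabla_\theta\phi(\theta,u)\|\le\eps$, and $F^k_j(\theta)\ge\max_iF^k_i(\theta)-\nu$ whenever $u_{kj}>0$. The \emph{Moreau envelope criterion} is $\cM(\theta)=\mu\|\theta-\hat\theta\|$, where $\hat\theta$ minimizes $\Phi_0+\frac\mu2\|\cdot-\theta\|^2$.
\end{definition}

For such a pair, changing the entries of $F(\theta)$ by at most $\nu$ makes $u$ an exact maximizer. Thus, for fixed $N$, the choice $\nu=\eps$ makes the KKT residuals of \cite{chen,tran} $\cO(\eps)$.

The choice $\nu=\eps^2$ gives $\cM(\theta)=\cO(\eps)$. Indeed, with $t=\|\theta-\hat\theta\|$,
\[
\Phi_0(\theta)-\tfrac\mu2t^2\ \ge\ \Phi_0(\hat\theta)\ \ge\ \phi(\hat\theta,u)\ \ge\ \Phi_0(\theta)-\lambda\eps^2-\eps t-\tfrac\ell2t^2,
\]
so $t=\cO(\eps)$. The criterion $\cM$ agrees up to constants with the prox-linear gradient mapping used in \cite{zx}; see \cite{dp}.

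All our algorithms use the \emph{recursive estimator} of \cite{spider,sarah}, with parameters $(\tau,B,b)$, to estimate $(G(x_t),G'(x_t))$ along a sequence $x_0,x_1,\dots$. If $\tau$ divides $t$, then $(v_t,J_t)$ is the average of $(G,G')(x_t;\xi)$ over $B$ fresh samples. Otherwise it is $(v_{t-1},J_{t-1})$ plus the average of $(G,G')(x_t;\xi)-(G,G')(x_{t-1};\xi)$ over $b$ fresh samples.

\section{Solving the Surrogate Problem}\label{sec:sur}
Given a center $x$ and estimates $(v,J)$ at a point $y$, define
\[
\mathsf P(x,y;v,J)=\argmin_z\Big\{h_\rho\big(v+J(z-y)\big)+\frac\mu2\|z-x\|^2\Big\}.
\]

\paragraph{Algorithm 1.}
\begin{enumerate}
\item Start from $x_0=\theta_0$. For $0\le t<S$, set $x_{t+1}=\mathsf P(x_t,x_t;v_t,J_t)$, using the recursive estimator. Draw $x$ uniformly from $x_0,\dots,x_{S-1}$.
\item Start from $y_0=x$. For $0\le i<I$, average $(G,G')(y_i;\xi)$ over $\lceil(4/3)^iB\rceil$ fresh samples to get $(v,J)$, and set $y_{i+1}=\mathsf P(x,y_i;v,J)$. Return $y_I$.
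\end{enumerate}

The first phase is the method of \cite{zx}, with a proximal weight independent of $\rho$ and different batch sizes. It finds a point close to one with a small gradient. The second phase makes the gradient itself small.

\begin{theorem}\label{thm:sur}
Under Assumption~\ref{ass}, let $\rho,\eps\in(0,1]$. With the parameters in \eqref{eq:par}, Algorithm 1 returns $\theta$ with $\E\|\nabla\Phi_\rho(\theta)\|^2\le\eps^2$, and its number of oracle calls is
\[
\cO\Big(\log(3N)\Big(\frac1{\rho\eps^3}+\frac1{\rho^2\eps^2}\Big)\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sur}. For fixed $N$, a budget of $T$ calls therefore gives
\[
\E\|\nabla\Phi_\rho(\theta)\|^2=\cO\big((\rho T)^{-2/3}+(\rho^2T)^{-1}\big).
\]
This is the quantity bounded by $\cO(T^{-2/5})$ in \cite{yi}. The number of calls improves on that of \cite{tran} by a factor of order $\min\{1/\rho,1/\eps\}$.

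\section{Solving the Original Minimax Problem}\label{sec:orig}
We now take $\rho=0$. The proofs for this section are in Appendix~\ref{app:orig}.

\subsection{Clipping the Estimated Losses}
The \emph{clipped step} has a radius $r$ and a tolerance $\eta$. At a point $x$, it takes estimates $v$ of $F(x)$ and $J$ of $G'(x)$, and computes
\[
\tilde v_0=0,\qquad\tilde v_{kj}=\min\{v_{kj},\ \max_iv_{ki}-2\eta\},\qquad
s=\argmin_{s'}\Big\{h_0(\tilde v+Js')+\frac\mu2\|s'\|^2\Big\}.
\]
By optimality, there are $u_k\in\Sigma_m$, supported on the largest entries of the $k$-th block of $\tilde v+Js$, such that
\begin{equation}\label{eq:mult}
J^\top(1,\lambda p_1u_1,\dots,\lambda p_Ku_K)=-\mu s.
\end{equation}
If $\|s\|\le r$, the step \emph{stops} with the pair $(x+s,u)$. Otherwise it \emph{moves} to $x+rs/\|s\|$.

Clipping treats every entry that might be maximal as maximal, in the spirit of the classical $\eps$-active set methods \cite{dem}. The model then overestimates the change of the linearized objective. The values consequently need accuracy only $\eta$, although a step gains only order $r^2$.

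\paragraph{Algorithm 2.}
From $\theta_0$, take clipped steps with $r=\eps/(19\ell)$ and $\eta=\nu/12$, using the recursive estimator. Return the pair from the first step that stops.

\begin{theorem}\label{thm:kkt}
Under Assumption~\ref{ass}, let $\eps,\delta\in(0,1)$ and $\eps^2\le\nu\le\eps$. With probability at least $1-\delta$, Algorithm 2 returns an $(\eps,\nu)$-KKT pair within
\[
\cO\Big(\frac1{\eps\nu^2}\log\frac{2N}{\eps\delta}\Big)
\]
oracle calls. In particular, $\tO(\eps^{-3})$ calls suffice when $\nu=\eps$.
\end{theorem}

\subsection{Exploiting a Small Number of Groups}
At $\nu=\eps^2$, Theorem~\ref{thm:kkt} has the same exponent as \cite{zx}. To improve it, suppose that $F(\theta;\xi)$ always lies in a known subspace $W$ of dimension $D\ge1$. One can always take $D=Km$. For CSV instances, $D=K(K_z-1)$ suffices.

\paragraph{Algorithm 3.}
Let $r=\eps/(19\ell)$, $q=\lfloor r^{-3/(D+5)}\rfloor$, $a=Lqr^2$ and $\eta=3Lr^2$. Each stage starts at an anchor $x$, initially $\theta_0$.
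\begin{enumerate}
\item Obtain estimates $\bar v\in W$ of $F(x)$ and $\bar J$ of $G'(x)$, of accuracy $a$, from the recursive estimator run along the anchors. Take an $Lr^2$-net $\mathcal N$ of $\{c\in W:\|c-\bar v\|_\infty\le a\}$ with at most $(3q)^D$ points.
\item For each guess $c\in\mathcal N$, take up to $q$ clipped steps from $y_0=x$, with $(v_0,J_0)=(c,\bar J)$. After a move $s_t=y_{t+1}-y_t$, update
\begin{align*}
J_{t+1}&=J_t+\operatorname{avg}\,[G'(y_{t+1};\xi)-G'(y_t;\xi)],\\
v_{t+1}&=v_t+J_t^Fs_t+\operatorname{avg}\,[F(y_{t+1};\xi)-F(y_t;\xi)-F'(y_t;\xi)s_t].
\end{align*}
The averages use $b'$ fresh samples, and $J^F_t$ consists of the rows of $J_t$ that correspond to $F$.
\item If some run makes $q$ moves, its endpoint is the next anchor. Otherwise, estimate $F(x)$ to accuracy $Lr^2$, and return the pair found by the run whose guess is nearest to this estimate in $\|\cdot\|_\infty$.
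\end{enumerate}

The net exists by the usual volume bound $(1+2q)^D$. The first-order correction in $v_{t+1}$ adapts the one used for finite sums in \cite{zx}. A run that makes $q$ moves gains more than a wrong guess can lose, so the precise measurement is needed only once.

\begin{theorem}\label{thm:few}
Under Assumption~\ref{ass}, let $\eps,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 3 returns an $(\eps,\eps^2)$-KKT pair, and hence a point with $\cM(\theta)=\cO(\eps)$. Its number of oracle calls is
\[
\cO\Big(4^D\,\eps^{-5+\frac6{D+5}}\log\frac{2N}{\eps\delta}\Big).
\]
\end{theorem}

The bound is $\tO(\eps^{-4})$ for $D=1$. The four main benchmarks in \cite{yi} have $D=2$ or $D=3$, for which it is $\tO(\eps^{-29/7})$ or $\tO(\eps^{-17/4})$.

\section{Optimality of the Rates}\label{sec:low}
The next theorem applies to all randomized algorithms, including those that reuse samples adaptively.

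\begin{theorem}\label{thm:low}
There are absolute constants $c,\eps_0,L>0$ with the following property. Let $\eps\le\eps_0$, and fix an algorithm that makes at most $T$ oracle calls. In each case below there is a CSV instance with $K=1$, $\lambda=1/2$ and $\cO(\log(1/\eps))$ groups, satisfying Assumption~\ref{ass} with this $L$ and $\Delta=6$, on which the conclusion holds with probability at least $1/3$.
\begin{enumerate}
\item[(a)] If $\eps^2\le\nu\le\eps$ and $T\le c\,\eps^{-1}\nu^{-2}\log^{-9}(1/\eps)$, the output is not $(\eps,\nu)$-KKT, and $\cM(\theta)\ge2\eps$.
\item[(b)] If $\rho\in(0,1]$ and $T\le c\,\big(\rho^{-1}\eps^{-3}\log^{-4}(1/\eps)+\rho^{-2}\eps^{-2}\big)$, then $\|\nabla\Phi_\rho(\theta)\|\ge2\eps$.
\item[(c)] If $T\le c\,\eps^{-4}$, then $\cM(\theta)\ge2\eps$. In this case two groups suffice.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:low}. Since $(2\eps)^2/3>\eps^2$, the theorem also rules out mean-square guarantees. Thus Theorems~\ref{thm:sur} and~\ref{thm:kkt} are optimal up to logarithms, even among bounds that may depend polynomially on the number of groups. Theorem~\ref{thm:few} is optimal up to logarithms for $D=1$.

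These statements concern the sampling oracle under Assumption~\ref{ass}. The hard losses are nonnegative with bounded noise, but they are not bounded above. On a small training set, full passes can be cheaper than sampling.

\section{Conclusion}
We determined, up to logarithms, the oracle complexity of CSV-regularized training for the surrogate gradient and for approximate KKT pairs. For the Moreau envelope criterion, the exponent $5$ can be lowered for every fixed number of groups, and it cannot be lowered with logarithmically many. The exact exponent for fixed $D\ge2$ remains open. We have not tested the algorithms empirically.

\begin{thebibliography}{99}\small
\bibitem{arj} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.} 199, 2023.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
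\bibitem{chen} X. Chen, B. Wang, M. Yang, Q. Lin, T. Yang. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. \emph{NeurIPS}, 2025. arXiv:2506.02504.
\bibitem{dem} V. Demyanov, V. Malozemov. \emph{Introduction to Minimax}. Wiley, 1974.
\bibitem{dp} D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Math. Program.} 178, 2019.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{jn} A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.
\bibitem{sarah} L. Nguyen, J. Liu, K. Scheinberg, M. Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
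\bibitem{peng} Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem{pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{song} J. Song, Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex--concave minimax optimization. arXiv:2610.01662, 2026.
\bibitem{tran} Q. Tran-Dinh, D. Liu, L. Nguyen. Hybrid variance-reduced SGD algorithms for minimax problems with nonconvex-linear function. \emph{NeurIPS}, 2020. arXiv:2006.15266.
\bibitem{yi} M. Yi, R. Wang, J. Sun, Z. Li, Z.-M. Ma. Breaking correlation shift via conditional invariant regularizer. \emph{ICLR}, 2023. arXiv:2207.06687.
\bibitem{spde} H. Zhang, M. Zhang, Z. Xu, Y. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex--(strongly) concave minimax optimization. arXiv:2609.21747, 2026.
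\bibitem{zx} J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. \emph{Math. Program.} 195, 2022. arXiv:2004.04357.
\bibitem{zwy} S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.
\end{thebibliography}

\appendix
\section{Proofs in Section~\ref{sec:sur}}\label{app:sur}
Let $\beta=\lambda/\rho$. The Hessian of $h_\rho$ is $\beta$ times a weighted average of softmax covariance matrices. Hence $\|\nabla h_\rho(v)-\nabla h_\rho(v')\|_1\le\beta\|v-v'\|_\infty$, and $\Phi_\rho$ is $(\ell+\beta L^2)$-smooth. For a center $x$, let $\psi_x=\Phi_\rho+\frac\mu2\|\cdot-x\|^2$. In this appendix $\hat x$ denotes its unique minimizer.

\begin{lemma}\label{lem:three}
Let $y^+=\mathsf P(x,y;v,J)$ and $\cE=\frac\beta2\|v-G(y)\|_\infty^2+\frac{\Lambda^2}\ell\|J-G'(y)\|_\infty^2$. Then
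\begin{equation}\label{eq:contr}
\psi_x(y^+)-\psi_x(\hat x)+6\ell\|y^+-\hat x\|^2\le3\ell\|y-\hat x\|^2+\cE.
\end{equation}
If $y=x$ and $s=y^+-x$, then also
\begin{equation}\label{eq:desc}
\Phi_\rho(y^+)\le\Phi_\rho(x)-15\ell\|s\|^2+\cE,\qquad
\ell\|x-\hat x\|^2\le12\ell\|s\|^2+\cE.
\end{equation}
\end{lemma}
\begin{proof}
Put $e=v-G(y)$ and $E=J-G'(y)$. For every $z$, Taylor's bound and Young's inequality give
\[
\big|\Phi_\rho(z)-h_\rho(G(y)+J(z-y))\big|\le\Lambda\|E\|_\infty\|z-y\|+\frac\ell2\|z-y\|^2
\le\frac{\Lambda^2}{2\ell}\|E\|_\infty^2+\ell\|z-y\|^2.
\]
Let $w=v+J(y^+-y)$ and $g=\nabla h_\rho(w)$, so that $J^\top g=-\mu(y^+-x)$. Smoothness and convexity at $w$ give, respectively,
\begin{align*}
h_\rho(G(y)+J(y^+-y))&\le h_\rho(w)-\langle g,e\rangle+\tfrac\beta2\|e\|_\infty^2,\\
h_\rho(G(y)+J(z-y))&\ge h_\rho(w)-\langle g,e\rangle-\mu\langle y^+-x,z-y^+\rangle.
\end{align*}
On subtracting, the terms linear in $e$ cancel. Using
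$2\langle y^+-x,z-y^+\rangle=\|z-x\|^2-\|y^+-x\|^2-\|z-y^+\|^2$, we obtain
\[
\psi_x(y^+)+8\ell\|y^+-z\|^2\le\psi_x(z)+\ell\|y^+-y\|^2+\ell\|z-y\|^2+\cE.
\]
Taking $z=\hat x$ and using $\|y^+-y\|^2\le2\|y^+-\hat x\|^2+2\|y-\hat x\|^2$ gives \eqref{eq:contr}. Taking $z=y=x$ gives the first part of \eqref{eq:desc}. For the second part, \eqref{eq:contr} with $y=x$ yields
\[
\|x-\hat x\|^2\le3\|s\|^2+\tfrac32\|y^+-\hat x\|^2\le3\|s\|^2+\tfrac34\|x-\hat x\|^2+\cE/(4\ell).\qedhere
\]
\end{proof}

The next inequality is standard \cite{jn}; we include the short proof.

\begin{lemma}\label{lem:mom}
Let $Z_t$ be square-integrable martingale differences, each a matrix with $N$ rows. Then $\E\|\sum_tZ_t\|_\infty^2\le c_N\sum_t\E\|Z_t\|_\infty^2$, where $c_N=2\mathrm e\log(3N)$.
\end{lemma}
\begin{proof}
Let $P=2\log(3N)>2$ and $|X|=(\sum_i\|X_i\|^P)^{1/P}$, summing over rows. Then $\|X\|_\infty^2\le|X|^2\le\mathrm e\|X\|_\infty^2$. The function $|\cdot|^2$ is $C^1$. At $X\ne0$, its second derivative in direction $Z$ is at most
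\[
2(P-1)|X|^{2-P}\sum_i\|X_i\|^{P-2}\|Z_i\|^2\le2(P-1)|Z|^2,
\]
by H\"older's inequality. Thus $|X+Z|^2$ is at most $|X|^2+(P-1)|Z|^2$ plus a term linear in $Z$. Take expectations and induct.
\end{proof}

Both errors of the recursive estimator are sums of martingale differences, one for each sample used since the last restart. By Assumption~\ref{ass}, these differences have $\|\cdot\|_\infty$-norm at most
\begin{equation}\label{eq:inc}
2L/B\ \text{ at a restart},\qquad 2L\|x_t-x_{t-1}\|/b\ \text{ at any other time }t.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sur}]
Let $A=c_N(2\beta L^2+4\ell)$ and $L_\psi=17\ell+\beta L^2$. Choose
\begin{equation}\label{eq:par}
S=\Big\lceil\frac{10^4\ell\Delta}{\eps^2}\Big\rceil,\quad
B=\Big\lceil\frac{10^4\ell A}{\eps^2}\Big\rceil,\quad
\tau=\Big\lceil\frac1\eps\Big\rceil,\quad
b=\Big\lceil\frac{\tau A}\ell\Big\rceil,\quad
I=\Big\lceil\log_{4/3}\frac{L_\psi}\ell\Big\rceil,
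\end{equation}
where we may assume $\Delta>0$. Put $\alpha=\Delta/S+A/B$, so that $\alpha\le\eps^2/(5000\ell)$.

\emph{First phase.} Let $s_t=x_{t+1}-x_t$, and let $\cE_t$ be the error term of Lemma~\ref{lem:three} at step $t$. Lemma~\ref{lem:mom} and \eqref{eq:inc} give
\[
\E\cE_t\le\frac AB+\frac Ab\sum_{i=\tau\lfloor t/\tau\rfloor}^{t-1}\E\|s_i\|^2,
\qquad\text{so}\qquad
\sum_{t<S}\E\cE_t\le\frac{SA}B+\ell\sum_{t<S}\E\|s_t\|^2.
\]
Summing the first inequality in \eqref{eq:desc} gives $14\ell\sum_t\E\|s_t\|^2\le S\alpha$. Hence $\sum_t\E\cE_t\le\frac{15}{14}S\alpha$. By the second inequality in \eqref{eq:desc}, the random iterate satisfies
\[
\ell\,\E\|x-\hat x\|^2\le\tfrac{27}{14}\alpha\le2\alpha.
\]

\emph{Second phase.} By Lemma~\ref{lem:mom}, the error term at step $i$ has expectation at most $\alpha(3/4)^i$. Also $6\ell\,\E\|y_0-\hat x\|^2\le12\alpha$. Since $6+1\le12\cdot\frac34$, induction in \eqref{eq:contr} gives
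\[
\E\big[\psi_x(y_i)-\psi_x(\hat x)+6\ell\|y_i-\hat x\|^2\big]\le12\alpha(3/4)^i\qquad(i\ge1).
\]
The function $\psi_x$ is $L_\psi$-smooth, so
$\E\|\nabla\psi_x(y_I)\|^2\le24L_\psi\alpha(3/4)^I\le24\ell\alpha$. Moreover,
$\E\|y_I-x\|^2\le2\E\|y_I-\hat x\|^2+2\E\|x-\hat x\|^2\le8\alpha/\ell$.
As $\nabla\Phi_\rho(y_I)=\nabla\psi_x(y_I)-\mu(y_I-x)$, we conclude that
\[
\E\|\nabla\Phi_\rho(y_I)\|^2\le2(24+2048)\ell\alpha\le\eps^2.
\]

The first phase uses at most $(S/\tau+1)B+2Sb=\cO(A\eps^{-3})$ calls. The second uses $\cO(BL_\psi/\ell)=\cO(A\rho^{-1}\eps^{-2})$. Finally, $A=\cO(\rho^{-1}\log(3N))$.
\end{proof}

\section{Proofs in Section~\ref{sec:orig}}\label{app:orig}
\begin{lemma}\label{lem:clip}
Suppose $\|v-F(x)\|_\infty\le\eta$ and $\|J-G'(x)\|_\infty\le2Lr$. If the clipped step moves, it decreases $\Phi_0$ by at least $13\ell r^2$. If it stops, its pair is $(19\ell r,\ 6\eta+5Lr^2)$-KKT.
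\end{lemma}
\begin{proof}
For all $k$ and $j$,
\[
F^k_j(x)-\max_iF^k_i(x)\le\min\{0,\ v_{kj}-\max_iv_{ki}+2\eta\}=\tilde v_{kj}-\max_i\tilde v_{ki}.
\]
Therefore, for every $s'$,
\[
h_0(G(x)+Js')-h_0(G(x))\le\Psi(s'):=h_0(\tilde v+Js')-h_0(\tilde v).
\]
We also have
\begin{equation}\label{eq:tay}
\|G(x+s')-G(x)-Js'\|_\infty\le\tfrac52Lr^2\qquad\text{if }\|s'\|\le r.
\end{equation}
The function $\Psi$ is convex, $\Psi(0)=0$, and $-\mu s\in\partial\Psi(s)$. Hence $\Psi(s)\le-\mu\|s\|^2$.

If $\|s\|>r$, then $s'=rs/\|s\|$ satisfies $\Psi(s')\le-\mu r\|s\|\le-16\ell r^2$ by convexity. By \eqref{eq:tay}, $\Phi_0$ decreases by at least $(16-\frac52)\ell r^2$.

If $\|s\|\le r$, then $\|J-G'(x+s)\|_\infty\le3Lr$, and \eqref{eq:mult} gives $\|\nabla_\theta\phi(x+s,u)\|\le\mu r+3\ell r=19\ell r$. Clipping changes each entry of $v$ by at most $2\eta$. By \eqref{eq:tay}, each entry of $F(x+s)$ is thus within $3\eta+\frac52Lr^2$ of the corresponding entry of $\tilde v+Js$. The support condition follows, because $u_k$ is supported on the largest entries of the $k$-th block of $\tilde v+Js$.
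\end{proof}

We use Pinelis' inequality \cite[Theorem 3.5]{pin}. If $Z_t$ are martingale differences in a Euclidean space and $\|Z_t\|\le c_t$ for constants $c_t$, then
\begin{equation}\label{eq:pin}
\Pr\Big(\max_n\Big\|\sum_{t\le n}Z_t\Big\|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2\sum_tc_t^2}\Big).
\end{equation}

\begin{lemma}\label{lem:track}
Let $x_0,\dots,x_{S-1}$ be chosen adaptively, with consecutive distances at most $\bar r\le1$. Run the recursive estimator with
\[
\tau=\lceil1/\bar r\rceil,\qquad B=\lceil16L^2a^{-2}\log(4NS/\delta)\rceil,\qquad b=\lceil B\tau\bar r^2\rceil.
\]
It uses $\cO((S\bar r+1)B+S)$ calls. With probability at least $1-\delta$, both of its errors are at most $a$ in $\|\cdot\|_\infty$ at all times.
\end{lemma}
\begin{proof}
For any row and time, the squares of the bounds in \eqref{eq:inc} sum to at most $4L^2/B+4L^2\bar r^2\tau/b\le8L^2/B$. Apply \eqref{eq:pin} and a union bound over $2N$ rows and $S$ times. The number of calls is at most $(S/\tau+1)B+2Sb$, and $b\le2B\bar r+1$.
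\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kkt}]
Allow $S=\lfloor\Delta/(13\ell r^2)\rfloor+1$ steps, and return an arbitrary pair if none stops. Use the estimator of Lemma~\ref{lem:track} with $\bar r=r$ and $a=\min\{\eta,2Lr\}$.

On the event of that lemma, Lemma~\ref{lem:clip} applies at every step. Since $S$ moves would decrease $\Phi_0$ by more than $\Delta$, some step stops. Its pair is $(\eps,\nu)$-KKT, because $19\ell r=\eps$, $6\eta=\nu/2$ and $5Lr^2\le\eps^2/2\le\nu/2$. The number of calls follows from $Sr=\cO(1/\eps)$ and $1/a=\cO(1/\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Allow $S=\lfloor\Delta/(9\ell qr^2)\rfloor+1$ stages, and return an arbitrary pair if they are exhausted. Set
\[
b'=\big\lceil8q^3\log\big(12NS(3q)^D/\delta\big)\big\rceil.
\]
Since $D\ge1$, we have $q^2r\le1$ and hence $a\le Lr/q$.

\emph{Good events.} Each of the following holds with probability at least $1-\delta/3$.
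\begin{enumerate}
\item[(i)] All anchor estimates have accuracy $a$. Here we use Lemma~\ref{lem:track} with $\bar r=qr$ and failure probability $\delta/3$.
\item[(ii)] In every run and at every time, the accumulated sampling noise is at most $Lr/q$ in $J_t$ and at most $Lr^2$ in $v_t$.
\item[(iii)] The final estimate has accuracy $Lr^2$. By \eqref{eq:pin}, a fresh batch of size $\cO(r^{-4}\log(2N/\delta))$ suffices.
\end{enumerate}
To verify (ii), note that each row of the noise is a sum of at most $qb'$ martingale differences. They are bounded by $2Lr/b'$ for $J_t$. They are bounded by $Lr^2/b'$ for $v_t$, since every Taylor remainder is at most $Lr^2/2$. By \eqref{eq:pin}, each row fails with probability at most $2\exp(-b'/(8q^3))$. There are at most $2N$ rows and $S(3q)^D$ runs. We now work on all three events.

\emph{One run.} Fix an anchor $x$ and a guess $c$. Consider the shifted problem in which $F$ is replaced by $F^c=F+c-F(x)$. It has the same Jacobian, and $v_0=F^c(x)$. By (i) and (ii),
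\[
\|J_t-G'(y_t)\|_\infty\le a+Lr/q\le2Lr/q.
\]
The error $v_t-F^c(y_t)$ equals $\sum_{i<t}(J_i^F-F'(y_i))s_i$ plus the accumulated sampling noise. Its norm is therefore at most $q\cdot(2Lr/q)\cdot r+Lr^2=\eta$. Thus Lemma~\ref{lem:clip} applies to the shifted problem at every step.

\emph{Progress.} We have $\|c-F(x)\|_\infty\le2a$. So the shifted objective differs from $\Phi_0$ by at most $2\lambda a\le2\ell qr^2$ everywhere. A run with $q$ moves therefore decreases $\Phi_0$ by at least $(13-4)\ell qr^2$. This cannot happen in all $S$ stages, so in some stage every run stops.

\emph{Output.} In that stage $F(x)\in W$ and $\|F(x)-\bar v\|_\infty\le a$, so some guess is within $Lr^2$ of $F(x)$. By (iii), the selected guess is within $3Lr^2$ of $F(x)$. Its pair is $(\eps,23Lr^2)$-KKT for the shifted problem, and hence $(\eps,29Lr^2)$-KKT for the true one. Finally, $29Lr^2\le\eps^2$.

\emph{Cost.} Up to the factor $\log(2N/(\eps\delta))$, the anchors cost $\cO(q^{-2}r^{-5})$ calls, the runs cost $\cO(D\,3^Dq^{D+3}r^{-2})$, and the final estimate costs $\cO(r^{-4})$. By the choice of $q$,
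\[
\max\{q^{D+3}r^{-2},\ r^{-4}\}\le q^{-2}r^{-5}\le4r^{-5+6/(D+5)}.\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:low}}\label{app:low}
Notation introduced here is local to this appendix, and $C$ denotes absolute constants. Every instance has $\theta_0=0$ and $2n$ groups of equal weight, with mean losses $R\pm f_i$ for $i=1,\dots,n$. Their average is $R$. Since $\lambda=1/2$, factoring the sum over pairs of groups gives
\[
\Phi_\rho=R+\sS_\rho(f),\qquad
\sS_\rho(f)=\rho\log\Big(\frac1n\sum_i\cosh\frac{f_i}\rho\Big),\qquad \sS_0(f)=\|f\|_\infty.
\]
Similarly, $\phi(\theta,u)=R(\theta)+\langle\bar u,f(\theta)\rangle$, where $\bar u$ depends only on $u$ and $\|\bar u\|_1\le1$. We have $0\le\sS_\rho\le\|\cdot\|_\infty$. For $\rho>0$, we also have $\|\nabla\sS_\rho\|_1\le1$ and $\|\nabla\sS_\rho(f)-\nabla\sS_\rho(f')\|_1\le\|f-f'\|_\infty/\rho$.

\subsection{The Hard Instance}
Let $n=\lceil20\log(1/\eps)\rceil$, $\gamma=C_1n^2\eps$ and $Q=\lfloor1/\gamma\rfloor$. The absolute constant $C_1\ge4$ is fixed in Lemma~\ref{lem:bar}. There are two settings.
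\begin{align*}
&\text{A }(\rho=0):&&a=4n\eps,\quad w=\max\{\gamma\log n,\ 2\nu/a\},\quad b=6aw,\quad\iota=0;\\
&\text{B }(\eps\le\rho\le1):&&a=w=\sqrt\rho/5,\quad b=20n\eps\sqrt\rho,\quad\iota=1.
\end{align*}
For small enough $\eps_0$, both satisfy
\begin{equation}\label{eq:range}
\gamma\log n\le w\le\tfrac15,\qquad a\le w,\qquad\eps^2\le b\le20n\eps\le\tfrac12.
\end{equation}

Fix a nondecreasing $C^\infty$ function $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $t\in\R$ and $z\in\R^n$, define
\begin{align*}
\sat(t)&=\int_0^t\big(1-\omega(|y|-4)\big)\,dy,&
V(t)&=2\eps\int_0^{|t|}\omega(y/w-3)\,dy,\\
U(t)&=\int_{-\infty}^t\omega(y/w)\big(1-\omega(y-3)\big)\,dy,&
H(z)&=-\frac w{\log n}\log\sum_{i=1}^n n^{-z_i/w}.
\end{align*}
We use the following direct consequences.
\begin{itemize}
\item $\sat$ is odd and nondecreasing, $|\sat|\le5$, and $\sat(t)=t$ on $[-4,4]$.
\item $V\ge0$ is even and $|V'|\le2\eps$. Also $V'\le0$ on $(-\infty,3w]$ and $V'=-2\eps$ on $(-\infty,-4w]$.
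\item $0\le U\le4$ and $0\le U'\le1$. Also $U=0$ on $(-\infty,0]$ and $U'=1$ on $[w,3]$.
\item $\min_iz_i-w\le H(z)\le\min_iz_i$ and $\|\nabla^2H\|\le(\log n)/w$. The gradient $\nabla H$ is a probability vector, whose entry at a smallest coordinate of $z$ is at least $1/n$.
\end{itemize}

Write $\theta=(\theta_1,\dots,\theta_Q)$ with blocks $\theta_j\in\R^n$. Each block has a hidden key $\sigma_j\in\{\pm1\}^n$, and we set $z_{ji}=\sigma_{ji}\theta_{ji}$. Define the gates
\[
\Gamma_j^{(t)}=\prod_i\omega(z_{ji}-t)\quad(t=1,2),\qquad
\chi_j=\big(1-\Gamma_j^{(1)}\big)\prod_{l<j}\Gamma_l^{(2)}.
\]
Since $\Gamma_l^{(2)}>0$ implies $\Gamma_l^{(1)}=1$, at most one $\chi_j$ is nonzero at any point. All derivatives of $\omega$ vanish where $\omega\in\{0,1\}$, so all derivatives of $\chi_j$ vanish where $\chi_j=0$. With $\sat$ applied coordinatewise, put
\begin{gather*}
\bar f=aw\sum_j\chi_j\sat(\theta_j/w),\qquad f=\bar f-b\sum_j\chi_j\sigma_j,\\
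R=6+\sum_{j,i}V(\theta_{ji})-\gamma\sum_jU(H(z_j))-\iota\,\sS_\rho(\bar f).
\end{gather*}
A sample consists of independent signs $\xi_{ji}^{\pm}$ with mean $b\sigma_{ji}$. The sampled loss of group $(i,\pm)$ is
\[
R\pm\Big(\bar f_i-\sum_j\chi_j\xi_{ji}^\pm\Big),
\]
and its mean is $R\pm f_i$. We let a call reveal all $2n$ sampled losses and their gradients. These determine $G(\theta;\xi)$ and its Jacobian.

\begin{lemma}\label{lem:reg}
The losses are nonnegative, and Assumption~\ref{ass} holds with an absolute $L$ and $\Delta=6$. Moreover, $\|\nabla\bar f_i\|\le Ca$ and $\|\nabla(f_i-\bar f_i)\|\le Cb$, with $C$ independent of $C_1$.
\end{lemma}
\begin{proof}
Since $1-\omega$ is nonnegative with bounded second derivative, $(\omega')^2\le C(1-\omega)$. Consider a product of factors $\omega_i$ in distinct variables. Its squared gradient norm is at most
\[
C\sum_i(1-\omega_i)\prod_{l\ne i}\omega_l\le C,
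\]
because the sum is the probability of exactly one failure in independent trials. The same argument with two failures bounds the Frobenius norm of the off-diagonal part of the Hessian. The diagonal entries are at most $\sup|\omega''|$ in absolute value. Each $\chi_j$ is a difference of two such products, so its gradient and Hessian have norm at most $C$.

At any point, only one $j$ contributes to $\bar f$, to the noise, and to their derivatives. This gives the two stated gradient bounds and bounds the first two derivatives of the noise. It also gives $\|\nabla^2\bar f_i\|\le Ca/w\le C$. In setting B, $\sS_\rho(\bar f)$ therefore has gradient at most $C$ and Hessian at most $C(1+a^2/\rho)\le C$.

The two sums in $R$ have gradient norm at most $2\eps\sqrt{nQ}+\gamma\sqrt Q\le3$. Their Hessian is block diagonal, with norm at most $C(\eps+\gamma\log n)/w\le C$ by \eqref{eq:range}. The noise in each loss is at most $2$.

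Finally, $\|\bar f\|_\infty\le5aw\le1/5$ and $R\ge6-4-1/5$, so the losses are nonnegative. Also $\Phi_\rho\ge R\ge9/5$ and $\Phi_\rho(0)\le6+b$, so the initial gap is at most $6$.
\end{proof}

\begin{lemma}\label{lem:bar}
Let $C_1$ be large enough, and suppose that $z_{ji}<3$ for some $j,i$. In setting A, $\|\nabla_\theta\phi(\theta,u)\|\ge2\eps$ for every $u$ with $\Phi_0(\theta)-\phi(\theta,u)\le\nu$. In setting B, $\|\nabla\Phi_\rho(\theta)\|\ge2\eps$.
\end{lemma}
\begin{proof}
Let $j$ be the first block with $\zeta:=\min_iz_{ji}<3$. The partial derivative of the relevant function with respect to $z_{ji}$ is
\[
g_i=V'(z_{ji})-\gamma U'(H(z_j))\,\partial_iH(z_j)+\pi_i.
\]
Here $\pi_i$ is the partial derivative of $\langle\bar u,f\rangle$ in setting A, and of $\sS_\rho(f)-\sS_\rho(\bar f)$ in setting B. We find $i$ with $g_i\le-2\eps$.

\emph{Case 1: $2w<\zeta<3$.} By Lemma~\ref{lem:reg}, $|\pi_i|\le C(a+b)$ in setting A. Since $\|f-\bar f\|_\infty\le b$, we have $|\pi_i|\le C(ab/\rho+b)$ in setting B, where $ab/\rho=4n\eps$. In both settings $|\pi_i|\le C_2n\eps$, with $C_2$ independent of $C_1$.

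Here $H(z_j)\in[w,3]$. At a smallest coordinate $i$ we therefore get $g_i\le2\eps-\gamma/n+C_2n\eps$. This is at most $-2\eps$ for $C_1=C_2+4$.

\emph{Case 2: $\zeta\le2w$.} Now $\chi_j=1$, the other $\chi_l$ vanish, and all of them have zero gradient. It suffices to find $i$ with
\begin{equation}\label{eq:push}
z_{ji}\le3w\qquad\text{and}\qquad\pi_i\le-2\eps\sat'(z_{ji}/w).
\end{equation}
Indeed, all three terms of $g_i$ are then nonpositive. The first equals $-2\eps$ if $z_{ji}\le-4w$, and the last is at most $-2\eps$ otherwise.

In setting A, $-\sigma_{ji}f_i=|f_i|=aw(6-\sat(z_{ji}/w))\ge aw$. Put $\tilde u_i=-\sigma_{ji}\bar u_i$. Let $\mathcal I$ be the set of $i$ with $\tilde u_i>0$ and $|f_i|\ge\|f\|_\infty-aw$, and let $t=\sum_{i\in\mathcal I}\tilde u_i$. Then
\[
\|f\|_\infty-\nu\le\sum_i\tilde u_i|f_i|\le t\|f\|_\infty+(1-t)(\|f\|_\infty-aw).
\]
Since $aw\ge2\nu$, we get $t\ge1/2$. So some $i\in\mathcal I$ has $\tilde u_i\ge1/(2n)$. For this $i$, $\sat(z_{ji}/w)\le\sat(\zeta/w)+1\le3$, and hence $z_{ji}\le3w$. Also $\pi_i=-a\tilde u_i\sat'(z_{ji}/w)$ with $a=4n\eps$. This proves \eqref{eq:push}.

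In setting B, take a smallest coordinate $i$. Put $y_l=w^2\sat(z_{jl}/w)/\rho\in[-\frac15,\frac15]$ and $\kappa(y)=\sinh y_i/\sum_l\cosh y_l$. Then
\[
\pi_i=w\sat'(z_{ji}/w)\,\big[\kappa\big(y-(b/\rho)\mathbf 1\big)-\kappa(y)\big].
\]
For small $\eps_0$ we have $b/\rho\le20n\sqrt\eps\le3/10$. On $[-\frac12,\frac12]^n$, the derivative of $\kappa$ in direction $\mathbf 1$ is
\[
\frac{\cosh y_i-\sinh y_i\,\big(\sum_l\sinh y_l\big)/\big(\sum_l\cosh y_l\big)}{\sum_l\cosh y_l}
\ge\frac{1-\sinh\frac12\tanh\frac12}{n\cosh\frac12}\ge\frac1{2n}.
\]
Since $wb/(2n\rho)=2\eps$, this proves \eqref{eq:push}.
\end{proof}

\subsection{The Cost of Finding the Keys}
Say that $\theta$ \emph{opens} block $j$ if $z_{ji}>0$ for all $i$. This forces $\operatorname{sign}(\theta_j)=\sigma_j$.

\begin{lemma}\label{lem:info}
Let the keys be independent and uniform, and let $T\le Q/(8b^2)$. With probability at least $1/2$, the output fails to open some block.
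\end{lemma}
\begin{proof}
A call depends on its sample only through the $2n$ signs of the one block $j$ with $\chi_j\ne0$, if there is such a block. Call these signs a \emph{record} of block $j$. Given the keys, all records are independent, and those of one block are identically distributed. We may therefore draw an infinite list of records for each block in advance, and use the next entry whenever a call needs an unread record of that block.

Count the output as one further query, and put $k=\lfloor1/(8b^2)\rfloor$. Let $\mathcal A_j$ be the event that block $j$ is opened by a query chosen when at most $k$ of its records have been read.

At a query that does not open block $j$, the functions $U(H(z_j))$, $\Gamma_j^{(1)}$ and $\Gamma_j^{(2)}$ vanish together with their gradients. The sampled losses involve $\sigma_j$ only through these functions and the records. Consider a simulated run in which the three functions are replaced by zero. Halt it if answering a query would require record $k+1$ of block $j$.

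The simulation chooses at most $T+1$ queries. They are determined by the first $k$ records of block $j$ and by variables independent of $\sigma_j$ and of these records. On $\mathcal A_j$, it agrees with the real run up to and including the choice of the first query that opens block $j$. Thus $\mathcal A_j$ is contained in the event $\mathcal B_j$ that some simulated query has $\operatorname{sign}(\theta_j)=\sigma_j$.

Let $\Pr_0$ be the law under which these $k$ records are instead uniform and independent of $\sigma_j$. Then $\Pr_0(\mathcal B_j)\le(T+1)2^{-n}$. The likelihood ratio of the true law is a product of $2nk$ factors $1+b\sigma_{ji}\xi$, so its second moment under $\Pr_0$ is $(1+b^2)^{2nk}\le\mathrm e^{n/4}$. By \eqref{eq:range} and $Q\le1/\eps$, we have $T+1\le\eps^{-5}$. The Cauchy--Schwarz inequality gives
\[
\Pr\Big(\bigcup_j\mathcal A_j\Big)\le Q\big((T+1)2^{-n}\mathrm e^{n/4}\big)^{1/2}\le\eps^{-7/2}\mathrm e^{-0.22n}\le\eps^{0.9}\le\tfrac12.
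\]
If no $\mathcal A_j$ occurs and the output opens every block, then at least $k+1$ records of each block have been read. Each call reads at most one record, so $T\ge Q(k+1)>Q/(8b^2)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{Part (a).} Use setting A. Then $b\le C\nu n^3\log n$, so $Q/(8b^2)\ge c\,\eps^{-1}\nu^{-2}\log^{-9}(1/\eps)$. By Lemma~\ref{lem:info}, there are fixed keys for which, with probability at least $1/2$, the output has some $z_{ji}\le0$.

An $(\eps,\nu)$-KKT pair has $\Phi_0(\theta)-\phi(\theta,u)\le\nu$, so by Lemma~\ref{lem:bar} such an output is not $(\eps,\nu)$-KKT. Now consider its proximal point $\hat\theta$. If all signed coordinates of $\hat\theta$ are at least $3$, then $\cM(\theta)\ge3\mu\ge2\eps$. Otherwise, optimality gives $\mu(\theta-\hat\theta)=\nabla_\theta\phi(\hat\theta,u)$ for some maximizer $u$ of $\phi(\hat\theta,\cdot)$. Lemma~\ref{lem:bar} again gives $\cM(\theta)\ge2\eps$.

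\emph{First term in (b), for $\rho\ge\eps$.} Use setting B. Then $Q/(8b^2)\ge c\,\rho^{-1}\eps^{-3}\log^{-4}(1/\eps)$, and Lemmas~\ref{lem:bar} and~\ref{lem:info} apply in the same way.

\emph{Second term in (b), and part (c).} Take $d=n=1$, new parameters $0<a\le1$ and $0<b\le1/2$, and the two losses
\[
1+a\sqrt{1+\theta^2}\pm(a\theta-\xi^\pm).
\]
Here $\xi^\pm$ are independent signs with mean $b\sigma$, and $\sigma\in\{\pm1\}$. Assumption~\ref{ass} holds, and
\[
\Phi_\rho(\theta)=1+a\sqrt{1+\theta^2}+\sS_\rho(a\theta-b\sigma).
\]
The algorithm sees at most $2T$ signs. For each sign, the Kullback--Leibler divergence between the two hypotheses is $b\log\frac{1+b}{1-b}\le3b^2$. If $T\le1/(27b^2)$, Pinsker's inequality bounds the total variation distance by $1/3$. For one of the two values of $\sigma$, the output then has $\sigma\theta\le0$ with probability at least $1/3$.

For (b), take $a=1$ and $b=3\rho\eps$. If $\sigma\theta\le0$, then $\sigma\Phi_\rho'(\theta)\le-\tanh(3\eps)\le-2\eps$. This gives the term $\rho^{-2}\eps^{-2}$ for every $\rho\in(0,1]$. It dominates the first term when $\rho<\eps$. Choosing the instance for the larger term and halving $c$ proves (b).

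For (c), take $\rho=0$, $a=3\eps$ and $b=6\eps^2$. At any point $y$ with $\sigma y<2\eps$, we have $\sigma\Phi_0'(y)\le-3\eps(1-2\eps)\le-2\eps$. Suppose $\sigma\theta\le0$. If $\sigma\hat\theta\ge2\eps$, then $\cM(\theta)\ge2\mu\eps\ge2\eps$. Otherwise $\cM(\theta)=|\Phi_0'(\hat\theta)|\ge2\eps$.
\end{proof}

\end{document}
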